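# Parsimonious Tensor Dimension Reduction Can Select Every Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious tensor dimension reduction (pTDR) describes a regression on a tensor through $K$ rank-one indices and searches for them one at a time. We ask how many directions the search selects when it is run on the population and each step is solved globally. We assume Gaussian predictors and the coverage condition. For matrices with Kronecker covariance, the worst case has exact order $K^2$: a model with $p+q-1$ indices can force all $pq$ directions to be selected. For tensors of order $m$ and $K$ a power of two, an open set of models forces at least $K^{m-1}+K-1$ directions. There are also matrix models in which the first $K^{1.29}$ directions explain a vanishing share of the inverse regression variance as $K$ grows. Without Kronecker structure, the inflation is typical. If $p,q\ge3$, the factors of the indices are linearly independent in each mode, and no index is itself a sliced inverse regression direction, then almost every covariance forces at least $(p-1)(q-1)+1$ directions, even for $K=2$.

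**Keywords:** dimension folding, greedy algorithm, sliced inverse regression, tensor dimension reduction

## 1 Introduction

A regression on a tensor is easiest to interpret when the response depends on a few rank-one projections of the predictor. The number of projections is also the dimension of the nonparametric problem left to solve. This paper studies how large that number becomes when the projections are chosen sequentially. Two examples show what can happen.

**Example 1: weighted diagonals.** Let $\mathbf X=(X_{ij})_{0\le i,j\le2}$ have independent standard normal entries. Let $Y$ depend on the five sums $\sum_{i-j=z}3^{-(3i+j)}X_{ij}$, $|z|\le2$. These are equivalent to five rank-one projections. For a suitable link, the sequential search selects the nine entries of $\mathbf X$ one after another and achieves no reduction.

**Example 2: genes by tissues.** Let $\mathbf X$ be a Gaussian $884\times4$ matrix, the size of the TwinsUK predictor analyzed by Xing et al., and let $Y$ depend on two rank-one projections. With a Kronecker covariance, the search stops after at most four directions. Under the nondegeneracy conditions of Theorem 3.4, almost every covariance makes it select at least 2650.

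Sliced inverse regression (SIR; Li, 1991) was extended to tensors by dimension folding (Li et al., 2010; Ding and Cook, 2015). Folding can replace $K$ rank-one indices by as many as $K^m$ directions. To remove this redundancy, Xing et al. proposed the pTDR model and the sequential iterative dimension reduction algorithm (SIDR). They proved that the selected space lies between the central subspace and the folding subspace. They noted that it may coincide with the former, but did not determine how large it can be.

We show that the folding bound can be attained, and that its quadratic order is sharp for matrices (Theorem 3.1). The excess can be exponential in the order of the tensor and stable under perturbation (Theorem 3.2). It is not confined to weak directions (Theorem 3.3). For a general covariance, SIDR typically selects nearly the whole predictor space (Theorem 3.4).

SIDR is a form of orthogonal least squares (Chen et al., 1989). Lower bounds for that method, such as the one in Altschuler et al. (2016), use a specially designed dictionary. Here the dictionary must be the set of all rank-one tensors. For that dictionary, successive subtraction of best approximations usually misses a minimal decomposition in order three and above (Stegeman and Comon, 2010; Vannieuwenhoven et al., 2014).

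The closest work is Ribot et al. (2024). They use Latin hypercubes to build decompositions into $K^{m-1}$ *critical* rank-one approximations. Their Example 2.15 has one such decomposition of length $2^{m-1}$ and another of length two, so the long one is possible but not forced. Theorem 3.2 reweights this example so that global maximization forces the long one. The index sets in Theorem 3.3 come from the matrix multiplication construction of Cohn et al. (2005, Proposition 4.5). We know of no earlier lower bound for SIDR that is superlinear in $K$.

## 2 The Number of Selected Directions

### 2.1 Model setup

Let $m\ge2$ and $p_1,\dots,p_m\ge2$. Identify $\mathbb R^{p_1\times\cdots\times p_m}$ with $\mathbb R^N$, where $N=\prod_l p_l$. The nonzero rank-one tensors $b_1\circ\cdots\circ b_m$ form a smooth manifold $\mathcal R$ of dimension
$$d=1+\sum_{l=1}^m(p_l-1).$$
The pTDR model is
$$Y=g(\Gamma^\top\mathbf X,\varepsilon),\qquad \Gamma=(\gamma_1,\dots,\gamma_K),\tag{1}$$
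where $\gamma_1,\dots,\gamma_K\in\mathcal R$ are linearly independent and $\varepsilon$ is independent of $\mathbf X$. Let $\mathcal S$ be the span of the $\gamma_i$. The folding subspace $\mathcal E$ is the tensor product, over $l$, of the spans of their $l$th factors. Write
$$\Sigma=\operatorname{var}(\mathbf X),\qquad M=\operatorname{var}[\mathrm E(\mathbf X\mid Y)].$$

### 2.2 The population SIDR algorithm

Start from $\mathcal F_0=\{0\}$. Let $Q_k$ be the $\Sigma$-orthogonal projection with kernel $\mathcal F_k$. The criterion in equation (6) of Xing et al. is
$$L_{k+1}(y)=\frac{(Q_ky)^\top M(Q_ky)}{(Q_ky)^\top\Sigma(Q_ky)},\qquad y\notin\mathcal F_k.\tag{2}$$
Let $\lambda_{k+1}^*$ be its supremum over $\mathcal R\setminus\mathcal F_k$, taken to be zero if that set is empty. If $\lambda_{k+1}^*>0$, SIDR chooses a maximizer $\beta_{k+1}$ and sets $\mathcal F_{k+1}=\mathcal F_k+\mathbb R\beta_{k+1}$. Otherwise it stops, and we write $K^*=k$.

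If there is no maximizer, we use a limit point of $Q_ky/\|Q_ky\|$ along a maximizing sequence. This convention only ensures that $K^*$ is defined: a maximizer exists at every step analyzed in our lower bounds. The bounds hold however ties are broken.

The share of the inverse regression variance explained by $\mathcal F_k$ is
$$\pi_k=\frac{\operatorname{tr}\{(I-Q_k)\Sigma^{-1}M\}}{\operatorname{tr}(\Sigma^{-1}M)}=\frac{\lambda_1^*+\cdots+\lambda_k^*}{\operatorname{tr}(\Sigma^{-1}M)}.$$

## 3 Theoretical results

### 3.1 Main Conditions

Put $G=\Gamma^\top\Sigma\Gamma$ and $H=\operatorname{var}[\mathrm E(\Gamma^\top\mathbf X\mid Y)]$.

**Condition 1 (Normality).** *$\mathbf X\sim N(0,\Sigma)$ with $\Sigma$ positive definite.*

**Condition 2 (Decomposable Variance).** *$\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1$ with $\Sigma_l\in\mathbb R^{p_l\times p_l}$.*

**Condition 3 (Coverage).** *$H$ is nonsingular.*

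These imply the three conditions of Xing et al. Under Condition 1,
$$\Sigma^{-1}M=\Gamma G^{-1}HG^{-1}\Gamma^\top\Sigma.\tag{3}$$
With Condition 3, this matrix has range $\mathcal S$. Its range lies in every dimension reduction subspace (Li, 1991), so $\mathcal S$ is the central subspace and $K$ is minimal. Since $\mathcal R$ spans $\mathbb R^N$, SIDR stops exactly when $\mathcal S\subseteq\mathcal F_k$.

Under Conditions 1–3, Theorem 3.1 of Xing et al. states that $\mathcal S\subseteq\mathcal F_{K^*}\subseteq\mathcal E$. Hence
$$K\le K^*\le\dim\mathcal E\le K^m.\tag{4}$$
Their argument also covers limit directions. If $\mathcal F_k\subseteq\mathcal E$, the $\Sigma$-orthogonal projection of $y\in\mathcal R$ onto $\mathcal E$ has rank at most one and the same numerator in (2). The denominator falls by the squared $\Sigma$-distance from $y$ to $\mathcal E$.

Let $\kappa_m(K)$ be the largest $K^*$ over all order-$m$ models with at most $K$ indices that satisfy Conditions 1–3. Our last theorem drops Condition 2 and assumes the following.

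**Condition 4 (Mixing).** *No $\gamma_i$ is an eigenvector of $\Sigma^{-1}M$. Equivalently, every column of $G^{-1}H$ has a nonzero off-diagonal entry.*

**Remark 3.1.** Condition 4 requires $K\ge2$, and then holds for almost every pair $(G,H)$. Some such condition is needed. If $G$ and $H$ are diagonal, each step of SIDR adds an eigenvector of (3), and $K^*=K$.

### 3.2 Main results

**Theorem 3.1 (No Reduction).** *For all $p,q\ge2$, there is a model for $p\times q$ matrices that satisfies Conditions 1–3 with $\Sigma=I$ and has*
$$K=p+q-1,\qquad K^*=pq.$$
*Consequently, for every $K$,*
$$\left\lfloor (K+1)^2/4\right\rfloor\le\kappa_2(K)\le K^2.$$

Thus, for matrices, pTDR has the same worst-case order of complexity as dimension folding. In higher order, two indices already suffice for an exponential gap.

**Theorem 3.2 (Higher Order).** *Let $m\ge2$, and let $K\ge2$ be a power of two. There is a model with $K$ indices and $p_1=\cdots=p_m=K$ that satisfies Conditions 1–3 with $\Sigma=I$ and has*
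$$K^*\ge K^{m-1}+K-1.$$
*Equality holds for $K=2$. The inequality persists in every model satisfying Conditions 1 and 3 whose $(\Gamma,\Sigma,M)$ is sufficiently close to that of this model.*

For fixed $K$, this matches (4) up to a constant factor as $m$ grows. In both theorems the values $\lambda_k^*$ decay geometrically, so one might hope that stopping early restores parsimony. The next result shows that it need not.

**Theorem 3.3 (Equally Strong Directions).** *Let $\ell\ge1$, $\delta>0$ and $R=\binom{2\ell}{\ell}9^\ell$. There is a matrix model satisfying Conditions 1–3 with $\Sigma=I$, $9^\ell\le K\le16^\ell$ and $K^*\ge R$, in which*
$$\frac{1-\delta}{R}\le\frac{\lambda_k^*}{\operatorname{tr}M}\le\frac{1+\delta}{R},\qquad k=1,\dots,R.$$
*In particular, for fixed $\delta$ and $\alpha<\log_46=1.292\ldots$, we have $\pi_{\lceil K^\alpha\rceil}\to0$ as $\ell\to\infty$.*

By comparison, the $K$ true indices explain all of the inverse regression variance.

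The preceding models are specially constructed. The last result concerns almost all models. Fix the link $g$, the law of $\varepsilon$ and the index covariance $G$. Under Condition 1 this fixes $H$. The predictor covariance can still vary over
$$\mathcal P_\Gamma=\{\Sigma\succ0:\Gamma^\top\Sigma\Gamma=G\},$$
which is an open subset of an affine space.

**Theorem 3.4 (General Covariance).** *Assume Conditions 1, 3 and 4, and let $K\le N-d$. Suppose that $m\ge3$, or that $m=2$ and $p_1,p_2\ge3$. For almost every $\Gamma\in\mathcal R^K$ and almost every $\Sigma\in\mathcal P_\Gamma$, the first $N-d-K+1$ steps of SIDR have maximizers, and the space they span meets $\mathcal S$ only in zero. Consequently,*
$$K^*\ge\prod_{l=1}^mp_l-\sum_{l=1}^m(p_l-1).$$
*The admissible $\Gamma$ include every $\Gamma$ whose $K$ factors are linearly independent in each mode.*

**Remark 3.2.** For $p\times q$ matrices the bound is $(p-1)(q-1)+1$. It does not depend on $K$, whereas the bound $K^2$ in (4) does not depend on $p$ or $q$. Hence (4) can fail after an arbitrarily small departure from Condition 2.

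The proofs are given in the Appendix.

## 4 Numerical Illustration

The table evaluates Theorems 3.1 and 3.4 at the three predictor sizes used by Xing et al. The entries follow from the theorems. They are not simulations or statements about those data sets.

| Predictor size | $N$ | Indices that can force $K^*=N$ when $\Sigma=I$ | Bound of Theorem 3.4 for $K=2$ |
|---|---|---|---|
| $5\times9$ | 45 | 13 | $K^*\ge33$ |
| $50\times3$ | 150 | 52 | $K^*\ge99$ |
| $884\times4$ | 3536 | 887 | $K^*\ge2650$ |

In Theorem 3.3 with $\ell=3$ and small $\delta$, the model has at most 4096 indices and SIDR selects at least 14580 directions. The first 4096 explain less than 29% of the inverse regression variance.

## 5 Discussions

The inflation comes from the selection rule. In every model above, $\mathcal S$ is identified as the range of $\Sigma^{-1}M$. One can instead look for rank-one tensors inside that range, a problem studied by Johnston et al. (2023).

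Our results concern the population algorithm with global maximization, which is the setting of (4). They do not describe the finite-sample test or the local solutions of alternating maximization. Theorem 3.4 also gives no lower bound on the strength of the redundant directions.

Three questions remain open. The constant in $\kappa_2(K)\asymp K^2$ is only located between $1/4$ and $1$. For $m\ge3$, the exponent of $K$ is only located between $m-1$ and $m$. Finally, we have not determined the typical value of $K^*$ under Condition 2.

## 6 Appendix: proofs of main theorems

### A.1 Proof of Theorem 3.1

The first three theorems share a construction. Let $\mathbb A$ be $\mathbb Z$ or $\mathbb Z_2^\nu$, and index mode $l$ by a finite set $B_l\subseteq\mathbb A$. A *cell* $J=(j_1,\dots,j_m)$ has coordinate tensor $e_J$ and *class* $z(J)=j_1+\cdots+j_m$. Let $\mathcal Z$ be the set of classes. For positive functions $\mu,a_1,\dots,a_m$, define
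$$w_J=\mu(z(J))\prod_{l=1}^ma_l(j_l),\qquad A_z=\sum_{z(J)=z}w_Je_J.$$

**Lemma A.1.** *There is a model satisfying Conditions 1–3 with $\Sigma=I$, $K=|\mathcal Z|$, $\mathcal S=\operatorname{span}\{A_z\}$ and $M=c\sum_zA_zA_z^\top$ for some $c>0$.*

*Proof.* Let $\chi$ be a homomorphism from $\mathbb A$ to the nonzero reals under multiplication. The rank-one tensor with factors $(a_l(j)\chi(j))_{j\in B_l}$ equals $\sum_z\chi(z)A_z/\mu(z)$. The restrictions of these $\chi$ span $\mathbb R^{\mathcal Z}$, because Vandermonde and Hadamard matrices are nonsingular. The $A_z$ have disjoint supports, so their span has a basis $\Gamma$ of $K$ rank-one tensors.

Put $\theta_z=\|A_z\|/\max_{z'}\|A_{z'}\|$. Take $\mathbf X\sim N(0,I)$ and define a discrete response by
$$P\{Y=(z,s)\mid\mathbf X\}=\frac{1+s\theta_z\operatorname{sign}\langle\mathbf X,A_z\rangle}{2K},\qquad z\in\mathcal Z,\ s=\pm1.$$
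This has the form (1). The response is uniformly distributed, and
$$\mathrm E\{\mathbf X\mid Y=(z,s)\}=s\sqrt{2/\pi}\,A_z/\max_{z'}\|A_{z'}\|.$$
This gives the stated $M$. It has rank $K$, so Condition 3 holds. □

If two cells $J,J'$ differ in some coordinate, swapping that coordinate gives two distinct cells $C,C'$. Every rank-one tensor $y$ satisfies
$$2y_Jy_{J'}=2y_Cy_{C'}\le y_C^2+y_{C'}^2.\tag{A.1}$$

**Lemma A.2.** *Suppose that the weights $w_J$ are distinct integer powers of $3$, and list the cells as $J_1,J_2,\dots$ by decreasing weight. Suppose that for every $k\le R$ and every later cell $J'$ in the class of $J_k$, some swap between $J_k$ and $J'$ gives two cells later than $J_k$. Then for $k\le R$, step $k$ has a maximizer, $\lambda_k^*=cw_{J_k}^2$, and*
$$\mathcal F_k=\operatorname{span}\{e_{J_1},\dots,e_{J_k}\}.$$

*Proof.* We use induction on $k$. Write $J=J_k$, and let $U$ be the set of later cells. Put $v_C=w_C/w_J$, so that $\sum_{C\in U}v_C\le1/2$ and $\sum_{C\in U}v_C^2\le1/8$.

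For $y\in\mathcal R$, put $b^2=\sum_{C\in U}y_C^2$. The projection $Q_{k-1}$ deletes the earlier cells, so the denominator of $L_k(y)$ is $y_J^2+b^2$. Its numerator, divided by $cw_J^2$, is
$$y_J^2+\sum_{\substack{J'\in U\\ z(J')=z(J)}}2v_{J'}y_Jy_{J'}+\sum_z\Bigg(\sum_{\substack{C\in U\\ z(C)=z}}v_Cy_C\Bigg)^2.$$
By (A.1) and the hypothesis, the middle term is at most $b^2/2$. By the Cauchy–Schwarz inequality, the last term is at most $b^2/8$. Thus $L_k(y)\le cw_J^2$, with equality exactly when $b=0$. Hence $e_J$ is a maximizer, and every maximizer gives the same $\mathcal F_k$. □

*Proof of Theorem 3.1.* Take $\mathbb A=\mathbb Z$, $B_1=\{0,\dots,p-1\}$ and $B_2=\{0,-1,\dots,1-q\}$. Relabel the cell $(i,-j)$ as $(i,j)$. Its class is $i-j$, so $K=p+q-1$.

Give this cell the weight $3^{-(qi+j)}$. The cells are then ordered lexicographically. A later cell in the class of $(i,j)$ has the form $(i+h,j+h)$ with $h>0$. Swapping gives $(i+h,j)$ and $(i,j+h)$, both later than $(i,j)$. Lemma A.2 therefore applies with $R=pq$, and $K^*=pq$.

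For $K\ge3$, the lower bound on $\kappa_2(K)$ follows by taking $p+q=K+1$ and $|p-q|\le1$. The cases $K\le2$ and the upper bound follow from (4). □

### A.2 Proof of Theorem 3.2

Take $B_l=\mathbb A=\mathbb Z_2^\nu$ with $2^\nu=K$, and fix a bijection $\iota:\mathbb A\to\{0,\dots,K-1\}$. Set
$$a_l(j)=3^{-K^{l-1}\iota(j)},\qquad \mu(0)=1,\qquad \mu(z)=3^{-N}\quad(z\ne0).$$
The weights are distinct, and the first $R=K^{m-1}$ cells are those of class zero. A swap between two of them gives two cells of nonzero class. By Lemma A.2, $\mathcal F_R$ is the coordinate space of class zero. Hence
$$K^*\ge\dim(\mathcal S+\mathcal F_R)=R+K-1.\tag{A.2}$$
If $K=2$, then $Q_RMQ_R=cA_1A_1^\top$, and $Q_R\gamma_1$ is a nonzero multiple of $A_1$. One more step completes the search.

We now prove stability. The only rank-one tensors in $\mathcal F_R$ are multiples of $e_{J_1},\dots,e_{J_R}$. Indeed, a rank-one tensor has a product set as its support, while two cells of class zero cannot differ in just one coordinate.

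Take models with $(\Gamma^n,\Sigma^n,M^n)\to(\Gamma,I,M)$, and any run of SIDR for each. We claim that, for $k\le R$ and large $n$, step $k$ has a maximizer, and that the chosen unit maximizers satisfy $\beta_k^n\to e_{J_k}$ up to sign.

Assume this for the earlier steps. Then $L_k^n\to L_k$ locally uniformly off $\mathcal F_{k-1}$. Let
$$D^n=\{y\in\mathcal R\setminus\mathcal F^n_{k-1}:\|y\|=1,\ L_k^n(y)\ge L_k^n(e_{J_k})\}.$$
Let $y$ be a subsequential limit of points $y^n\in D^n$. If $y\notin\mathcal F_{k-1}$, then $y$ maximizes $L_k$. It lies in $\mathcal F_k$, so $y=\pm e_{J_k}$.

Suppose instead that $y\in\mathcal F_{k-1}$. After changing signs, $y^n$ and $\beta_j^n$ both tend to $e_{J_j}$ for some $j<k$. Along a subsequence, their normalized differences tend to a unit vector $\tau$ tangent at $e_{J_j}$ to the manifold of unit rank-one tensors. This vector is supported on cells that differ from $J_j$ in exactly one coordinate, and these have nonzero class. Therefore
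$$L_k^n(y^n)=L_k^n(y^n-\beta_j^n)\longrightarrow L_k(\tau)\le c\sum_{z(C)\ne0}w_C^2\le\lambda_k^*/8.$$
This contradicts $y^n\in D^n$.

So $D^n$ eventually lies in any given neighborhood of $\{\pm e_{J_k}\}$. It is then compact, $L_k^n$ is continuous on it, and the claim follows. By lower semicontinuity of rank, $\dim(\mathcal S^n+\mathcal F_R^n)\ge R+K-1$ for large $n$. As the sequence was arbitrary, the bound (A.2) holds in a neighborhood of the model. □

### A.3 Proof of Theorem 3.3

Take $\mathbb A=(\mathbb Z_2^2)^{2\ell}$, viewed as words of length $2\ell$ over a group of four elements. Let $B_1$ be the words with no zero letter, and $B_2$ the words with exactly $\ell$ nonzero letters. Then $9^\ell\le K=|B_1+B_2|\le16^\ell$.

Call a cell $(i,j)$ *main* if its class $z=i+j$ belongs to $B_2$. For $z,j\in B_2$, the word $z+j$ belongs to $B_1$ exactly when $z$ and $j$ have complementary supports. So each $z\in B_2$ has $3^\ell$ cells, and there are $R$ main cells.

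For main cells $J=(i,j)$ and $J'=(i',j')$ of the same class $z$, put $J*J'=(i,j')$. The map $(J,J')\mapsto J*J'$ is injective. To see this, note that the support of $z$ is the complement of that of $j'$, and $z$ agrees with $i$ there. This determines $z$, and then $j$ and $i'$. Since $J*J=J$, injectivity shows that $J*J'$ is not main when $J\ne J'$.

Set $a_2=1$. Choose the values of $a_1$, and of $\mu$ on $B_2$, in $[1-\epsilon,1]$ so that the main weights are distinct. This is possible because $(z,i)$ determines the cell. Set $\mu=\eta>0$ on the other classes. List the main cells as $J_1,\dots,J_R$ by decreasing weight, and put $w_{J_{R+1}}=0$.

Suppose that $k\le R$ and $\mathcal F_{k-1}$ is spanned by $e_{J_1},\dots,e_{J_{k-1}}$. Apply (A.1) within the main classes and the Cauchy–Schwarz inequality within the others. For $y\in\mathcal R$, the numerator of $L_k(y)$, divided by $c$, is at most
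$$\sum_{\substack{J,J'\in\{J_k,\dots,J_R\}\\ z(J)=z(J')}}w_Jw_{J'}\,y_{J*J'}^2+\eta^2N\sum_{C\text{ not main}}y_C^2.$$
This is a diagonal form in the unselected cells. By injectivity, a main cell $J$ has coefficient $w_J^2$, and any other cell has coefficient at most $w_{J_k}w_{J_{k+1}}+\eta^2N$.

Choose $\eta$ so small that the latter is below $w_{J_k}^2$ for every $k\le R$. Then $e_{J_k}$ is a maximizer, every maximizer gives the same $\mathcal F_k$, and $\lambda_k^*=cw_{J_k}^2$. By induction this holds for all $k\le R$.

Since $\operatorname{tr}M=c\sum_Jw_J^2$, the stated bounds follow for small $\epsilon$ and $\eta$. Finally, $R\ge36^\ell/(2\ell+1)$, so $\lceil K^\alpha\rceil/R\to0$ when $\alpha<\log_{16}36=\log_46$. □

### A.4 Proof of Theorem 3.4

All sets below are semialgebraic. Call a subset of a manifold *thin* if it has smaller dimension; such a set has measure zero. We use the standard rules that projection does not increase dimension, and that the dimensions of a base and of equidimensional fibers add (Bochnak et al., 1998). A proper linear subspace meets $\mathcal R$ in a thin set.

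Let $T_y$ be the tangent space of $\mathcal R$ at $y=b_1\circ\cdots\circ b_m$. For $h_l\perp b_l$, the linear term $\tau$ of $(b_1+h_1)\circ\cdots\circ(b_m+h_m)$ determines the $h_l$ and ranges over $T_y\cap y^\perp$. We can therefore write this product as a polynomial
$$y(\tau)=y+\tau+\sigma_y(\tau)+O(\|\tau\|^3),\tag{A.3}$$
where $\sigma_y$ is quadratic and takes some value outside $T_y$. Every rank-one tensor near $y$ is a multiple of $y(\tau)$ for a small $\tau$.

**Lemma A.3.** *Assume the tensor format of Theorem 3.4, and let $t\le N-d$. Outside a thin subset of $\mathcal R^t$, the points $x_1,\dots,x_t$ are linearly independent and their span $W$ has the following properties.*

*(a) Every rank-one tensor in $W$ is a multiple of some $x_a$.*

*(b) For each $a$, $T_{x_a}\cap W=\mathbb Rx_a$, and $\sigma_{x_a}$ takes a value outside $T_{x_a}+W$.*

*(c) For $a\ne b$, $T_{x_a}\not\subseteq T_{x_b}+W$.*

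*(d) If $t<N-d$ and $e\ge1$, then $\{y\in\mathcal R:\dim(T_y\cap W)=e\}$ has codimension at least $e+1$.*

*Proof.* (a) We use the trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6): if an irreducible complex projective variety spans its ambient space and has codimension at least $t$, then the span of $t$ general points of the variety contains no other point of it. The variety of rank-one tensors has codimension $N-d$. The real tuples in a proper complex subvariety form a thin set.

(b) Fix $x_a$ and a value $\sigma\notin T_{x_a}$ of $\sigma_{x_a}$. Since $(d+1)+(t-1)\le N$, the other points are independent modulo $T_{x_a}+\mathbb R\sigma$ outside a thin set. This also gives linear independence.

(c) Fix all points except $x_a$. The space $U=T_{x_b}+\operatorname{span}\{x_i:i\ne a,b\}$ has codimension at least two. Take independent linear forms $\xi_1,\xi_2$ vanishing on $U$. If $T_{x_a}\subseteq U+\mathbb Rx_a$, then either $\xi_2(x_a)=0$ or $x_a$ is a critical point of the nonconstant rational function $\xi_1/\xi_2$ on $\mathcal R$. Both conditions define thin sets.

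(d) Fix $y$. By changing basis in each mode, we may take $y=e_1\circ\cdots\circ e_1$. We first prove the following claim: for $f\le N-d-2$ and $(x_1,\dots,x_f)$ outside a thin set, the space $U=T_y+\operatorname{span}\{x_1,\dots,x_f\}$ meets $\mathcal R$ in codimension at least two.

Work over $\mathbb C$, and regard linear forms on tensors as multilinear polynomials in $b_1,\dots,b_m$. There is an irreducible form $\xi_0$ vanishing on $T_y$. For $m=2$, take $b_{1,2}b_{2,2}+b_{1,3}b_{2,3}$. For $m\ge3$, take
$$\xi_0=\sum_{l<l'}b_{l,2}b_{l',2}\prod_{i\ne l,l'}b_{i,1}.$$
This is irreducible because no $b_{i,1}$ divides it, and setting all $b_{i,1}=1$ gives a quadratic form of rank $m\ge3$.

By the Nullstellensatz, the rank-one zeros of $\xi_0$ span its kernel. Choose $f$ of them that are independent modulo $T_y$. The annihilator of $U$ varies continuously near this tuple, and irreducibility is an open condition. So for all nearby tuples the annihilator contains an irreducible form.

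The set of tuples with this property is constructible and has nonempty interior in an irreducible variety. It therefore contains a nonempty Zariski open set, and the real exceptions are thin. The annihilator has dimension at least two, so outside these exceptions it contains two coprime forms. Their common zeros have codimension at least two, which proves the claim.

Now suppose that $x_1,\dots,x_t$ are independent and $\dim(T_y\cap W)=e$. After reordering, the last $e$ points lie in the space $U$ built from the first $f=t-e$ points, and $f\le N-d-2$. If the first $f$ points satisfy the claim, this has codimension at least $2e$. Otherwise it has codimension at least $1+e$.

Thus for every $y$ the tuples in question have codimension at least $e+1$. The same holds for the set of pairs (tuple, $y$). Taking fibers over the tuples gives (d). □

Call a tuple of length $N-d$ *regular* if it satisfies the conclusions of the lemma. Call a shorter tuple $x$ regular if it satisfies them and $(x,y)$ is regular for all $y$ outside a thin set. By downward induction, the irregular tuples of each length form a thin set. Regularity is unaffected by rescaling the points.

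*Proof of Theorem 3.4.* Fix $0\le k\le N-d-K$ and a regular tuple
$$x=(\gamma_1,\dots,\gamma_K,\beta_1,\dots,\beta_k),\qquad\|\beta_j\|=1.$$
Let $W$ be its span, and put $\mathcal F_j=\operatorname{span}\{\beta_1,\dots,\beta_j\}$. Let $\mathcal C_x$ be the set of $\Sigma\in\mathcal P_\Gamma$ for which each $\beta_j$ is a critical point of $L_j$ on $\mathcal R$ with positive value. Consider three events.

* (E1) Some $\gamma_i$ is a critical point of $L_{k+1}$ on $\mathcal R$.
* (E2) $k<N-d-K$, and $L_{k+1}$ has a critical point $y\in\mathcal R\setminus W$ with positive value such that $(x,y)$ is irregular.
* (E3) The supremum of $L_{k+1}$ over $\mathcal R\setminus\mathcal F_k$ is not attained.

We show that the $\Sigma\in\mathcal C_x$ for which any of these occurs have codimension greater than $k(d-1)$ in $\mathcal P_\Gamma$.

Choose a complement $W'$ of $W$, and let a bar denote projection onto $W'$ along $W$. Split the bilinear form $\Sigma$ into blocks $\Sigma_{00}$ on $W\times W$, $\Sigma_{01}$ on $W\times W'$, and $\Sigma_{11}$ on $W'\times W'$. The constraint $\Gamma^\top\Sigma\Gamma=G$ involves only $\Sigma_{00}$.

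*Step 1: the earlier directions.* Put $u=Q_{j-1}y$. The derivative of $L_j$ at $y$ along $\tau$ is $2r_j(y)^\top\Sigma\tau/(u^\top\Sigma u)$, where
$$r_j(y)=Q_{j-1}\Sigma^{-1}Mu-L_j(y)u.$$
If $y\in W$, then by (3), $r_j(y)$ lies in $W$ and is a rational function of $\Sigma_{00}$ alone. The vectors $r_j=r_j(\beta_j)$ satisfy
$$r_j\in-L_j(\beta_j)\beta_j+\mathcal S+\mathcal F_{j-1}.$$
On $\mathcal C_x$ they are therefore linearly independent.

Fix $\Sigma_{00}$. The equations $r_j^\top\Sigma\tau=0$, for $\tau\in T_{\beta_j}$ and $j\le k$, are affine in $\Sigma_{01}$. Their linear parts span
$$\bigoplus_{j=1}^k r_j\otimes\bar T_{\beta_j}\subseteq W\otimes W'.\tag{A.4}$$
By (b), this space has dimension $k(d-1)$. Hence $\mathcal C_x$ has codimension at least $k(d-1)$. Apart from positive definiteness, membership in $\mathcal C_x$ does not restrict $\Sigma_{11}$.

*Step 2: event (E1).* Put $r=r_{k+1}(\gamma_i)$. If $\Sigma_{00}$ makes $\mathcal F_k$ orthogonal to $\mathcal S$, then $r\ne0$ by Condition 4. So $r$ vanishes only for a thin set of $\Sigma_{00}$, which adds one to the codimension.

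If $r\ne0$, then (E1) adds equations with linear parts $r\otimes\bar T_{\gamma_i}$, a nonzero space by (b). Suppose this space lay in (A.4). Then $r=\sum_jc_jr_j$ with some $c_j\ne0$, and comparing coefficients gives $\bar T_{\gamma_i}\subseteq\bar T_{\beta_j}$. This contradicts (c). Again the codimension increases.

*Step 3: the free block.* Let $y\notin W$, and let $T$ be a subspace containing $y$. We can write
$$L_{k+1}(y)=\frac{\Phi(y,y)}{\Psi(y,y)+\Sigma_{11}(\bar y,\bar y)},$$
where the symmetric bilinear forms $\Phi,\Psi$ do not depend on $\Sigma_{11}$. Suppose that $L_{k+1}(y)=\lambda>0$ and that its derivative at $y$ vanishes along $T$. Then
$$\Sigma_{11}(\bar y,\bar\tau)=\Phi(y,\tau)/\lambda-\Psi(y,\tau),\qquad\tau\in T.$$
The map sending $\Sigma_{11}$ to the functional $\Sigma_{11}(\bar y,\cdot)$ on $\bar T$ is linear and surjective. The right side has one free parameter, $\lambda$. So the possible $\Sigma_{11}$ have codimension at least $\dim\bar T-1$. Their union over a family of pairs $(y,T)$ is thin if the family has dimension less than $\dim\bar T-1$.

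*Step 4: event (E2).* Take $T=T_y$ and $e=\dim(T_y\cap W)$, so that $\dim\bar T-1=d-e-1$. The unit tensors $y$ in (E2) with a given $e$ form a set of dimension at most $d-e-2$. This follows from regularity of $x$ when $e=0$, and from (d) when $e\ge1$. Step 3 applies.

*Step 5: event (E3).* Here $\lambda_{k+1}^*>0$, since $\mathcal S\not\subseteq\mathcal F_k$. Take a convergent maximizing sequence of unit rank-one tensors. Its limit must lie in $\mathcal F_k$. By (a), after a change of sign, the limit is some $\beta_j$. Using (A.3), define
$$\phi(s,\tau)=L_{k+1}\!\left(\frac{\beta_j(s\tau)-\beta_j}{s}\right)=L_{k+1}\{\tau+s\sigma_{\beta_j}(\tau)+O(s^2)\}.$$
By (b), $\phi$ is smooth near $(0,\tau)$ for every nonzero $\tau\in T_{\beta_j}\cap\beta_j^\perp$. For $s\ne0$ it equals $L_{k+1}(\beta_j(s\tau))$, which is at most $\lambda_{k+1}^*$.

The maximizing sequence thus gives a local maximum of $\phi$ at some $(0,\tau)$ with $\|\tau\|=1$ and $\phi(0,\tau)=\lambda_{k+1}^*$. So the derivative of $L_{k+1}$ at $\tau$ vanishes along
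$$T=T_{\beta_j}+\mathbb R\sigma_{\beta_j}(\tau).$$
The vector $\tau$ lies outside $W$ and ranges over a sphere of dimension $d-2$. If $\sigma_{\beta_j}(\tau)\notin T_{\beta_j}+W$, then $\dim\bar T-1=d-1$. Otherwise $\dim\bar T-1=d-2$, and by (b) such $\tau$ form a thin subset of the sphere. Step 3 applies in both cases.

*Step 6: conclusion.* Fix a regular $\Gamma$. The tuples $(\beta_1,\dots,\beta_k)$ have $k(d-1)$ parameters. So the union of the exceptional sets above, over all $k$ and all regular $x$ extending $\Gamma$, is thin in $\mathcal P_\Gamma$. Take $\Sigma$ outside this union.

Suppose that a run has chosen $k\le N-d-K$ maximizers and that the resulting $x$ is regular. Then $\Sigma\in\mathcal C_x$. Since (E3) fails, the next step has a maximizer. Since (E1) fails, (a) shows that every maximizer lies outside $W$. Since (E2) fails, the extended tuple is regular if $k<N-d-K$.

By induction, $\mathcal S\cap\mathcal F_{N-d-K+1}=\{0\}$. The final space contains both of these subspaces, so $K^*\ge N-d+1$.

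Finally, the $\Gamma$ with independent factors in every mode, if there are any, form one open orbit under changes of basis in the modes. This orbit contains a regular $\Gamma$. A change of basis $A=A_m\otimes\cdots\otimes A_1$ sends $(\Gamma,\Sigma)$ to $(A\Gamma,A^{-\top}\Sigma A^{-1})$. It preserves $G$ and $H$, and it maps runs of SIDR to runs of SIDR. The conclusion therefore holds on the whole orbit. □

## References

Altschuler, J., Bhaskara, A., Fu, G., Mirrokni, V., Rostamizadeh, A., and Zadimoghaddam, M. (2016). Greedy column subset selection: new bounds and distributed algorithms. arXiv:1605.08795.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chen, S., Billings, S. A., and Luo, W. (1989). Orthogonal least squares methods and their application to non-linear system identification. *International Journal of Control*, 50:1873–1896.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Transactions of the American Mathematical Society*, 354:151–178.

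Cohn, H., Kleinberg, R., Szegedy, B., and Umans, C. (2005). Group-theoretic algorithms for matrix multiplication. In *IEEE Symposium on Foundations of Computer Science*, pages 379–388.

Ding, S. and Cook, R. D. (2015). Tensor sliced inverse regression. *Journal of Multivariate Analysis*, 133:216–231.

Johnston, N., Lovitz, B., and Vijayaraghavan, A. (2023). Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. In *IEEE Symposium on Foundations of Computer Science*.

Li, B., Kim, M. K., and Altman, N. (2010). On dimension folding of matrix- or array-valued statistical objects. *Annals of Statistics*, 38:1094–1121.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327.

Ribot, Á., Horobet, E., Seigal, A., and Teixeira Turatti, E. (2024). Decomposing tensors via rank-one approximations. arXiv:2411.15935.

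Stegeman, A. and Comon, P. (2010). Subtracting a best rank-1 approximation may increase tensor rank. *Linear Algebra and its Applications*, 433:1276–1300.

Vannieuwenhoven, N., Nicaise, J., Vandebril, R., and Meerbergen, K. (2014). On generic nonexistence of the Schmidt–Eckart–Young decomposition for complex tensors. *SIAM Journal on Matrix Analysis and Applications*, 35:886–903.

Xing, X., Zeng, P., Ye, Y., and Zhong, W. Parsimonious tensor dimension reduction. Manuscript.
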